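# A Short Convergence Proof for Federated Averaging with Optimal Client Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Horváth and Richtárik sample federated clients according to the norms of their updates. Their main convergence theorem bounds the progress of one round of Federated Averaging (`FedAvg`) under this rule on strongly convex problems. We give a short, self-contained proof. A single estimate on partial sums of stochastic gradients controls the aggregated update, the sampling variance and the client drift, and its error term cancels against a term supplied by convexity. No recursion over local steps and no implicit inequality for the drift has to be solved. The printed theorem omits a factor and a step-size condition, both of which appear in its original proof, and we show that either omission makes it false. We prove the corrected theorem for arbitrary client weights, under weaker assumptions and with better constants. We also derive the optimal probabilities and the three companion convergence theorems, two of which need a correction when the weights are unequal.

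## 1 Introduction

We study the federated learning problem

$$\min_{x\in\mathbb R^d}\Big[f(x):=\sum_{i=1}^n w_if_i(x)\Big],\tag{1}$$

in which client $i$ holds a smooth loss $f_i$ and the weights $w_i\ge0$ sum to one. In each round every client computes an update, but only $m$ clients, in expectation, may send theirs to the master. Chen, Horváth and Richtárik (2022), henceforth CHR, choose the sampling probabilities that minimize the variance of the aggregate. They express the resulting gain through a factor $\gamma\in[m/n,1]$.

CHR state four convergence theorems. We take as the main one their Theorem 17, on `FedAvg` for strongly convex losses, which has the longest proof and concerns the algorithm of their experiments. The other three are also treated below.

### 1.1 Motivation: The Cost of Analyzing Local Steps

Local steps evaluate gradients away from the current global model $x$. The length of a convergence proof depends on what these gradients are compared with.

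**Comparison at the current model.** CHR follow Karimireddy et al. (2020) and compare them with $\nabla f_i(x)$. The error is the client drift. It enters the bound on the second moment of the update, and it also enters its own bound, which leads to a recursion. The gradients $\nabla f_i(x)$ must then be converted into function values.

**Comparison at the solution.** We compare them with $\nabla f_i(x^\star)$, where $x^\star$ solves (1). Convexity supplies the resulting error with a negative sign, so it never has to be estimated. This idea comes from the analysis of random reshuffling by Mishchenko et al. (2020); see Section 4.

### 1.2 Contributions

- We prove the main theorem from *one second-moment estimate* (Lemma 14) and a standard inequality for smooth convex functions (Lemma 13). Both are proved here, and no result of CHR is assumed.
- The result is *stronger*: only $f$ has to be strongly convex, the step-size range is larger, and the constants are smaller.
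- The same estimate gives the *non-convex* guarantee for `FedAvg`, without the error floor in the original bound.
- Three of the four theorems are false exactly as printed. We identify each *correction* and give a one-dimensional counterexample to the uncorrected statement.

### 1.3 Organization of the Paper

Section 2 recalls the algorithm and the sampling rule. Section 3 states the guarantees and compares them with those of CHR. Section 4 discusses earlier work, and Section 5 concludes. Proofs are in Appendices A–C and counterexamples in Appendix D. For the main theorem alone, it suffices to read the setup and Appendix C up to the end of C.1.

## 2 Federated Averaging with Optimal Client Sampling

Here we describe one round and isolate the one fact about sampling that the convergence proofs use.

We suppress the round index and write $x,x^+$ for consecutive global models. Client $i$ starts from $y_{i,0}=x$ and takes $R\ge1$ steps $y_{i,r+1}=y_{i,r}-\eta_lg_{i,r}$, where $g_{i,r}$ is a stochastic gradient of $f_i$ at $y_{i,r}$. Let $\eta_g$ be the master's step size and $\eta:=R\eta_l\eta_g$ the effective step size. Define

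$$u_{i,r}:=\frac1R\sum_{s=0}^{r-1}g_{i,s},\qquad u_i:=u_{i,R},\qquad\text{so that}\qquad x-y_{i,r}=\frac{\eta}{\eta_g}u_{i,r}.\tag{2}$$

Given the updates, each client joins a set $S$ independently with probability $p_i$, and the master sets

$$x^+=x-\eta G,\qquad G:=\sum_{i\in S}\frac{w_i}{p_i}u_i.\tag{3}$$

Distributed SGD (`DSGD`) is the case $R=1$.

As in the proofs of CHR, $\mathrm E$ is conditional on the history at the start of the round, and the step sizes are fixed given that history. If the step sizes are deterministic, $\mathrm E$ may instead be read as the total expectation, including in Definition 2. The proofs are then unchanged, except that every term depending on $x$ is averaged.

### 2.1 Optimal Probabilities

Put $a_i:=w_i\|u_i\|$. Terms with $a_i=0$ are omitted from (3) and (4). Given the updates, $G$ is a sum of independent vectors. Its mean is $\sum_iw_iu_i$ and its variance is

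$$\mathrm E_S\Big\|G-\sum_iw_iu_i\Big\|^2=\sum_i\Big(\frac1{p_i}-1\Big)a_i^2.\tag{4}$$

The budget is $\sum_ip_i\le m$ for an integer $1\le m\le n$. If at most $m$ of the $a_i$ are nonzero, all those clients can be selected and the variance is zero. Otherwise the rule of CHR is as follows (see Appendix A for a proof).

**Lemma 1 (Optimal probabilities).** *Suppose that more than $m$ of the $a_i$ are nonzero, and sort all of them as $a_{(1)}\le\dots\le a_{(n)}$. Let $l$ be the largest integer in $(n-m,n]$ with $(m+l-n)a_{(l)}\le\sum_{j\le l}a_{(j)}$. Then (4) is minimized under the budget by*

$$p_i=\min\Big\{1,\frac{a_i}{t}\Big\},\qquad t:=\frac{\sum_{j\le l}a_{(j)}}{m+l-n}.\tag{5}$$

### 2.2 The Improvement Factor

**Definition 2 (Improvement factor, after CHR).** Let $\alpha$ be the expectation of (4) under optimal sampling, divided by its expectation under $p_i\equiv m/n$, with $0/0:=0$. Set $\gamma:=m/(\alpha(n-m)+m)$.

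By Lemma 1, $\alpha\in[0,1]$, and so $\gamma\in[m/n,1]$. The denominator of $\alpha$ is $\frac{n-m}{m}\sum_iw_i^2\,\mathrm E\|u_i\|^2$, and $\alpha\frac{n-m}m=\frac1\gamma-1$. Hence

$$\mathrm EG=\sum_iw_i\,\mathrm Eu_i,\qquad \mathrm E\|G\|^2=\mathrm E\Big\|\sum_iw_iu_i\Big\|^2+\Big(\frac1\gamma-1\Big)\sum_iw_i^2\,\mathrm E\|u_i\|^2.\tag{6}$$

## 3 Convergence Guarantees

We now give the assumptions and the four guarantees. Throughout, each $f_i$ is $L$-smooth, meaning that $\nabla f_i$ is $L$-Lipschitz, and $f$ has a minimizer $x^\star$ with value $f^\star$. We call $f$ $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex. Every $L$-smooth function $\phi$ satisfies

$$\phi(z)\le\phi(y)+\langle\nabla\phi(y),z-y\rangle+\frac L2\|z-y\|^2,\qquad\|\nabla\phi(y)\|^2\le2L\big(\phi(y)-\inf\phi\big).\tag{7}$$

The first inequality follows by integrating along a segment. The second follows from the first at $z=y-\nabla\phi(y)/L$.

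**Assumption 3 (Gradient oracle).** Write $g_{i,r}=\nabla f_i(y_{i,r})+\xi_{i,r}$. Conditionally on everything before local step $r$, the vectors $\xi_{1,r},\dots,\xi_{n,r}$ are independent and have mean zero, and $\xi_{i,r}$ has second moment at most $M\|\nabla f_i(y_{i,r})\|^2+\sigma^2$, where $M\ge0$.

This is the oracle of CHR, with the independence used in their proofs made explicit. It implies that the $\xi_{i,r}$ are pairwise orthogonal in mean square, and that all second moments within a round are finite.

**Assumption 4 (Gradient similarity, non-convex case only).** For some $\rho\ge0$ and all $z$, we have $\sum_iw_i\|\nabla f_i(z)-\nabla f(z)\|^2\le\rho$. Equivalently, $\sum_iw_i\|\nabla f_i(z)\|^2\le\|\nabla f(z)\|^2+\rho$.

**Definition 5 (Notation).** Let $W:=\max_iw_i$ and $Z_i:=f_i(x^\star)-\inf f_i$, taken to be finite wherever it appears. Put

$$c:=1+\frac MR,\qquad\theta:=\frac c\gamma-1\ge0,\qquad K:=1+W\theta\ge1,\qquad V:=\frac{\sigma^2}{\gamma R}\sum_iw_i^2.\tag{8}$$

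### 3.1 Distributed SGD (`DSGD`)

In this subsection $R=1$, so $c=1+M$.

**Theorem 6 (`DSGD`, strongly convex).** *Let each $f_i$ be convex, let $f$ be $\mu$-strongly convex, and let Assumption 3 hold. If $0<\eta\le1/(LK)$, then*

$$\mathrm E\|x^+-x^\star\|^2\le(1-\mu\eta)\|x-x^\star\|^2+\eta^2\Big(V+2L\theta W\sum_iw_iZ_i\Big).$$

**Theorem 7 (`DSGD`, non-convex).** *Under Assumptions 3 and 4, for every $\eta>0$,*

$$\mathrm Ef(x^+)\le f(x)-\eta\Big(1-\frac{\eta LK}2\Big)\|\nabla f(x)\|^2+\frac{\eta^2L}2(W\theta\rho+V).$$

**Remark 8 (Interpretation of Theorems 6 and 7).** We have $K\le(1+WM)/\gamma\le(1+M)/\gamma$. Theorem 7 therefore implies Theorem 15 of CHR as printed, and Theorem 6 implies their Theorem 13 for equal weights. For general weights they print $\sum_iw_i^2Z_i$ in place of $W\sum_iw_iZ_i$, and that bound is false (Appendix D.3).

### 3.2 Federated Averaging (`FedAvg`)

Both results in this subsection use the step-size conditions

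$$\eta_g\ge\sqrt{\frac{\gamma}{\sum_iw_i^2}},\qquad0<\eta\le\frac1{8LK}.\tag{9}$$

**Theorem 9 (`FedAvg`, strongly convex; main theorem).** *Let each $f_i$ be convex and let $f$ be $\mu$-strongly convex. Under Assumption 3 and (9),*

$$f(x)-f^\star\le\frac1\eta\Big(1-\frac{\mu\eta}2\Big)\|x-x^\star\|^2-\frac1\eta\mathrm E\|x^+-x^\star\|^2+\eta\beta_1+\eta^2\beta_2,\tag{10}$$

*where*

$$\beta_1:=\frac32V+4L\theta\sum_iw_i^2Z_i,\qquad\beta_2:=\frac{4L^2c}{\eta_g^2}\sum_iw_iZ_i.$$

**Remark 10 (Interpretation of Theorem 9).** Theorem 17 of CHR assumes that every $f_i$ is $\mu$-strongly convex, that $R\ge2$, that $\eta_g$ satisfies (9), and that

$$\eta\le\frac1{8L}\min\Big\{\frac1{1+c},\frac\gamma{1+Wc}\Big\}.$$

It asserts (10) with $\frac38(f(x)-f^\star)$ on the left and with the constants

$$\hat\beta_1=2V+4L(c-\gamma)\sum_iw_i^2Z_i,\qquad\hat\beta_2=72L^2c\sum_iw_iZ_i.\tag{11}$$

Two items in their proof are missing from this statement.

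1. The coefficient $c-\gamma$ should be $\theta=(c-\gamma)/\gamma$. Their proof carries $\theta$ until its last two displays. The printed coefficient is false even for equal weights (our Appendix D.1).
2. Their drift estimate assumes $\eta_g\ge1$. This follows from (9) for equal weights, since then $\eta_g^2\ge n\gamma\ge m$, but not in general. Without such a condition the statement is false even after the first correction (our Appendix D.2).

With these two items restored, their theorem follows from Theorem 9 for all weights and all $M,\sigma,R,m$. Indeed, $K\le(1+Wc)/\gamma$, so their step sizes satisfy (9). Our left-hand side is at least theirs, $\beta_1$ is at most the corrected $\hat\beta_1$, and $\beta_2=\hat\beta_2/(18\eta_g^2)$. Theorem 9 also covers $\eta_g<1$, and it retains the constant $\hat\beta_2$ down to $\eta_g^2=1/18$.

**Theorem 11 (`FedAvg`, non-convex).** *Under Assumptions 3 and 4 and (9),*

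$$\mathrm Ef(x^+)\le f(x)-\frac{3\eta}8\Big(1-\frac{2\eta L}3\Big)\|\nabla f(x)\|^2+\eta^2LW\theta\rho+\eta^2L\Big(\frac\rho4+\frac56V\Big).$$

**Remark 12 (Interpretation of Theorem 11).** The inequality in Theorem 18 of CHR has $\frac{10}3$ in place of $\frac23$, $V$ in place of $\frac56V$, and $\eta\rho/8$ in place of $\eta^2LW\theta\rho$. Ours implies it because $\eta LW\theta\le\frac18$, and ours has no additive error of first order in $\eta$.

Their hypotheses are $\eta_g^2\ge5\gamma/(4\sum_iw_i^2)$ and $\eta\le1/(8L(1+c))$. For equal weights these imply (9), since $K\le1+c/m$. For general weights their proof uses $\eta LK\le\frac18$, which the statement omits, and the statement is false without it (Appendix D.4).

## 4 Related Work

This section identifies the ideas we borrow and the steps we remove.

### 4.1 Analyses of Federated Averaging

`FedAvg` is due to McMahan et al. (2017). The proof of CHR adapts that of Karimireddy et al. (2020). It bounds the second moment of the update in terms of the drift, derives a separate one-step recursion for the drift, and sums a geometric series. Li and Lyu (2023) bound the drift by expanding partial sums around the current model. This replaces the recursion by an inequality with the drift on both sides. Wang et al. (2026) treat non-convex losses with uniform sampling and a more general noise model, and bound three error terms separately.

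Our proof of Theorem 9 needs neither a recursion nor a self-referential bound, and it does not pass through $\nabla f_i(x)$. The aggregated update, the sampling variance and the drift are all instances of one inequality, (15).

It also avoids two unjustified steps in the original argument. One is the bound $\sum_iw_i^2(f_i(x)-f_i(x^\star))\le W(f(x)-f^\star)$, which can fail because the summands can be negative. The other treats the accumulated noise as orthogonal to gradients at later local iterates, which depend on that noise.

### 4.2 Comparison at the Solution

Comparing stochastic gradients with their values at $x^\star$ is standard for SGD; see Gower et al. (2019). The closest precedent for our cancellation is Mishchenko et al. (2020, Lemma 2 and Theorems 2–3). They bound the deviation within an epoch of random reshuffling by Bregman divergences to the solution and absorb these into the descent inequality.

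Lemma 13 is a known consequence of Nesterov (2004, Theorem 2.1.5). Dai and Yan (2026, Lemma 3) use it to analyze FedDyn and SCAFFOLD when only the average loss is strongly convex, and they too retain its gradient-difference term. We claim neither that inequality nor the idea of absorption. Our contribution is Lemma 14 and the proofs built on it, which handle update-dependent sampling, unequal weights and gradient-dependent noise together.

### 4.3 Importance Sampling

The probabilities (5) are those of CHR, who build on Horváth and Richtárik (2019) and Wangni et al. (2018). Appendix A writes out the usual Lagrange multiplier certificate. Appendix B is the standard SGD argument, essentially as in CHR, and is included for completeness.

## 5 Conclusion and Future Work

The `FedAvg` guarantees for optimal client sampling follow from one estimate on partial sums. It is centered at the solution in the convex case and at the current model in the non-convex case. Two directions remain:

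- Sampling enters the proofs only through (6), so the argument should extend to sampling combined with unbiased compression.
- As in CHR, the admissible step sizes depend on $\gamma$, which is not known in advance. Using $\gamma\in[m/n,1]$ gives a safe choice, but an adaptive rule would be preferable.

## Appendix A: Proof of Lemma 1

The integer $n-m+1$ satisfies the condition, so $l$ exists. Also $t>0$, because $a_{(n-m+1)}>0$. The condition at $l$ says $a_{(l)}\le t$. If $l<n$, its failure at $l+1$ says $a_{(l+1)}>t$. Thus (5) gives probability one to the $n-l$ largest updates and $a_i/t$ to the rest, which is the formula of CHR. In particular, $\sum_ip_i=(m+l-n)+(n-l)=m$.

For $a_i>0$, the function $q\mapsto a_i^2/q+t^2q$ decreases up to $a_i/t$ and then increases, so $p_i$ minimizes it on $(0,1]$. Summing over these $i$, any feasible probabilities $q_i$ satisfy

$$\sum_i\frac{a_i^2}{q_i}\ge\sum_i\frac{a_i^2}{p_i}+t^2\Big(m-\sum_iq_i\Big)\ge\sum_i\frac{a_i^2}{p_i}.\qquad\blacksquare$$

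## Appendix B: `DSGD` with Optimal Client Sampling

Here $u_i=\nabla f_i(x)+\xi_{i,0}$. By (6) and Assumption 3,

$$\mathrm EG=\nabla f(x),\qquad\mathrm E\|G\|^2\le\|\nabla f(x)\|^2+W\theta\sum_iw_i\|\nabla f_i(x)\|^2+V.\tag{12}$$

### B.1 Proof of Theorem 6

By (7), $\|\nabla f(x)\|^2\le2L(f(x)-f^\star)$ and $\sum_iw_i\|\nabla f_i(x)\|^2\le2L(f(x)-f^\star+\sum_iw_iZ_i)$. Hence

$$\mathrm E\|G\|^2\le2LK(f(x)-f^\star)+2L\theta W\sum_iw_iZ_i+V.$$

Strong convexity gives $\langle\nabla f(x),x-x^\star\rangle\ge f(x)-f^\star+\frac\mu2\|x-x^\star\|^2$. Insert both bounds into the expansion of $\mathrm E\|x-x^\star-\eta G\|^2$. The coefficient of $f(x)-f^\star$ is $-2\eta(1-\eta LK)\le0$, so that term can be dropped. $\blacksquare$

### B.2 Proof of Theorem 7

By (12) and Assumption 4, $\mathrm E\|G\|^2\le K\|\nabla f(x)\|^2+W\theta\rho+V$. Insert this into $\mathrm Ef(x^+)\le f(x)-\eta\|\nabla f(x)\|^2+\frac{\eta^2L}2\mathrm E\|G\|^2$, which follows from (7). $\blacksquare$

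## Appendix C: `FedAvg` with Optimal Client Sampling

**Lemma 13 (Three-point inequality).** *If $\phi$ is convex and $L$-smooth, then for all $x,y,z$,*

$$\langle\nabla\phi(y),x-z\rangle\ge\phi(x)-\phi(z)+\frac1{2L}\|\nabla\phi(y)-\nabla\phi(z)\|^2-\frac L2\|x-y\|^2.$$

*Proof.* The $L$-smooth convex function $\psi:=\phi-\langle\nabla\phi(y),\cdot\rangle$ is minimized at $y$. By (7), $\psi(z)-\psi(y)\ge\frac1{2L}\|\nabla\psi(z)\|^2$ and $\psi(x)-\psi(y)\le\frac L2\|x-y\|^2$. Subtract the second inequality from the first. $\blacksquare$

Let $b_1,\dots,b_n$ be any vectors fixed at the start of the round. Define the deviations from these vectors and the client drift by

$$\delta_i:=\frac1R\sum_{r<R}\mathrm E\|\nabla f_i(y_{i,r})-b_i\|^2,\qquad\delta:=\sum_iw_i\delta_i,\qquad\mathcal E:=\frac1R\sum_i\sum_{r<R}w_i\,\mathrm E\|x-y_{i,r}\|^2.$$

**Lemma 14 (Second moments).** *Under Assumption 3 and the condition on $\eta_g$ in (9),*

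$$\mathrm E\|G\|^2\le2\Big\|\sum_iw_ib_i\Big\|^2+2\theta\sum_iw_i^2\|b_i\|^2+\frac43V+4K\delta,\tag{13}$$

$$\frac{\mathcal E}{\eta^2}\le\frac{2c}{\eta_g^2}\sum_iw_i\|b_i\|^2+\frac43V+4K\delta.\tag{14}$$

*Proof.* Put $T_i:=2\|b_i\|^2+4\delta_i$. Young's inequality $\|a+b\|^2\le\frac32\|a\|^2+3\|b\|^2$ gives $\frac1R\sum_{s<R}\mathrm E\|\nabla f_i(y_{i,s})\|^2\le\frac34T_i$.

Take any probability vector $\lambda\in\mathbb R^n$ and any $r\le R$. Then $\sum_i\lambda_iu_{i,r}=X+Y$, where

$$X:=\frac1R\sum_i\sum_{s<r}\lambda_i(b_i+\xi_{i,s}),\qquad Y:=\frac1R\sum_i\sum_{s<r}\lambda_i\big(\nabla f_i(y_{i,s})-b_i\big).$$

For $X$ we use that the noises are centered and pairwise orthogonal, and for $Y$ we use Jensen's inequality:

$$\mathrm E\|X\|^2\le\Big\|\sum_i\lambda_ib_i\Big\|^2+\frac1R\sum_i\lambda_i^2\Big(\frac34MT_i+\sigma^2\Big),\qquad\mathrm E\|Y\|^2\le\sum_i\lambda_i\delta_i.$$

Since $\|X+Y\|^2\le\frac43\|X\|^2+4\|Y\|^2$, rounding the first coefficient up to $2$ gives

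$$\mathrm E\Big\|\sum_i\lambda_iu_{i,r}\Big\|^2\le2\Big\|\sum_i\lambda_ib_i\Big\|^2+4\sum_i\lambda_i\delta_i+\sum_i\lambda_i^2\Big((c-1)T_i+\frac{4\sigma^2}{3R}\Big).\tag{15}$$

When $\lambda$ is concentrated on client $i$, this reads

$$\mathrm E\|u_{i,r}\|^2\le cT_i+\frac{4\sigma^2}{3R}.\tag{16}$$

Insert (15) with $\lambda=w$, and (16), into (6), taking $r=R$. As $(c-1)+(\frac1\gamma-1)c=\theta$, we get

$$\mathrm E\|G\|^2\le2\Big\|\sum_iw_ib_i\Big\|^2+4\delta+\theta\sum_iw_i^2T_i+\frac43V.$$

Now $\sum_iw_i^2\delta_i\le W\delta$ gives (13).

By (2) and (16), $\mathcal E/\eta^2\le\eta_g^{-2}\big(c\sum_iw_iT_i+\frac{4\sigma^2}{3R}\big)$. This gives (14), because the condition on $\eta_g$ and $\sum_iw_i^2\le W$ imply

$$\frac{\sigma^2}{R\eta_g^2}\le V,\qquad\frac c{\eta_g^2}\le\frac{Wc}\gamma=W+W\theta\le K.\tag{17}$$

$\blacksquare$

### C.1 Proof of Theorem 9

Choose $b_i=\nabla f_i(x^\star)$. Then $\sum_iw_ib_i=0$, and $\|b_i\|^2\le2LZ_i$ by (7). By (6) and Lemma 13,

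$$\mathrm E\langle G,x-x^\star\rangle=\frac1R\sum_i\sum_{r<R}w_i\,\mathrm E\langle\nabla f_i(y_{i,r}),x-x^\star\rangle\ge f(x)-f^\star+\frac\delta{2L}-\frac L2\mathcal E.$$

Expanding the square therefore gives

$$\mathrm E\|x^+-x^\star\|^2\le\|x-x^\star\|^2-2\eta(f(x)-f^\star)-\frac\eta L\delta+\eta L\mathcal E+\eta^2\mathrm E\|G\|^2.$$

By Lemma 14 and $\eta L\le\eta LK\le\frac18$,

$$\begin{aligned}\eta L\mathcal E+\eta^2\mathrm E\|G\|^2&\le\eta^3\beta_2+4\eta^2L\theta\sum_iw_i^2Z_i+\eta^2(1+\eta L)\Big(\frac43V+4K\delta\Big)\\&\le\eta^3\beta_2+\eta^2\beta_1+\frac{9\eta}{16L}\delta.\end{aligned}$$

The total coefficient of $\delta$ is negative, so

$$\mathrm E\|x^+-x^\star\|^2\le\|x-x^\star\|^2-2\eta(f(x)-f^\star)+\eta^2\beta_1+\eta^3\beta_2.$$

Apply $f(x)-f^\star\ge\frac\mu2\|x-x^\star\|^2$ to one of the two copies of $f(x)-f^\star$ and divide by $\eta$. This is (10). $\blacksquare$

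### C.2 Proof of Theorem 11

Choose $b_i=\nabla f_i(x)$ and write $N:=\|\nabla f(x)\|^2$, so that $\sum_iw_i\|b_i\|^2\le N+\rho$. Smoothness, (14), (17) and (9) give

$$\delta\le L^2\mathcal E\le\eta^2L^2\Big(2K(N+\rho)+\frac43V+4K\delta\Big)\le\eta L\Big(\frac{N+\rho}4+\frac V6\Big)+\frac\delta{16}.$$

In particular,

$$\frac34\delta\le\eta L\Big(\frac{N+\rho}4+\frac V6\Big).\tag{18}$$

The vector $\bar g:=\frac1R\sum_i\sum_{r<R}w_i\nabla f_i(y_{i,r})$ has the same mean as $G$, and $\mathrm E\|\bar g-\nabla f(x)\|^2\le\delta$ by Jensen's inequality. Since $2\langle a,b\rangle\ge\|a\|^2-\|a-b\|^2$, it follows that $\mathrm E\langle\nabla f(x),G\rangle\ge\frac12(N-\delta)$. By (7), (13) and (9),

$$\begin{aligned}\mathrm Ef(x^+)-f(x)&\le-\frac\eta2(N-\delta)+\eta^2L\Big(KN+W\theta\rho+\frac23V+2K\delta\Big)\\&\le-\frac{3\eta}8N+\frac{3\eta}4\delta+\eta^2L\Big(W\theta\rho+\frac23V\Big).\end{aligned}$$

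Substituting (18) proves the theorem. $\blacksquare$

## Appendix D: Counterexamples to the Printed Statements

These examples justify the corrections and are not used in the proofs. Each concerns the first round, with $d=L=1$. Except in D.3, we take $M=\sigma=0$ and $R=2$. A quadratic loss then has the update $u_i=(1-\eta_lf_i''/2)f_i'(x)$.

### D.1 The factor $1/\gamma$ in Theorem 17 of CHR

Let $n\ge4$ be even, $m=1$ and $w_i=1/n$. Half the clients have loss $\frac12(x-1)^2$ and half have loss $\frac12(x+1)^2$, so $Z_i=\frac12$. Start at $x=x^\star=0$ with $\eta_g=1$.

The updates are $\pm(1-\eta/4)$, so $\gamma=1/n$ and all hypotheses hold for small $\eta$. By (6),

$$\mathrm E|x^+|^2=\eta^2\,\frac{n-1}n\Big(1-\frac\eta4\Big)^2.$$

The constants (11) would bound this by $\eta^2\big(2(n-1)/n^2+36\eta\big)$. As $\eta\to0$, the ratio of the true value to that bound tends to $n/2>1$.

### D.2 The condition on $\eta_g$ in Theorem 17 of CHR

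Let $m$ be even, $n=m^2+1$, $\eta_l=h:=1/(64\sqrt m)$ and $\eta_g=2/\sqrt m$, so that $\eta=1/(16m)$. One client has weight $\frac12$ and loss $\frac12x^2$. The others have weight $1/(2m^2)$ and are divided equally between the losses

$$\frac{x^2}2+\frac x{1-h/2}\qquad\text{and}\qquad\frac{x^2}4-\frac x{1-h/4}.$$

At $x=0$ the first update is zero and the others are $\pm1$. Thus $\gamma=1/m$ and $\mathrm EG=0$. The printed step-size conditions hold, since $W=\frac12$ and $\sum_iw_i^2\ge\frac14$.

As $\mathrm E|x^+-x^\star|^2\ge|x-x^\star|^2$, the statement with only the first correction would imply

$$\frac38(f(0)-f^\star)\le4\eta(m-1)\sum_iw_i^2Z_i+72\eta^2\sum_iw_iZ_i.$$

Here $f''=\frac78$. The first client has $Z_i=\frac12|x^\star|^2$, and all $Z_i$ are bounded uniformly in $m$. The inequality therefore gives $\frac{21}{128}|x^\star|^2\le\frac1{32}|x^\star|^2+O(m^{-2})$, that is, $|x^\star|=O(1/m)$. But $f'(0)\ge h/16$, so $|x^\star|\ge h/14=1/(896\sqrt m)$. This is a contradiction for large $m$.

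### D.3 Unequal weights in Theorem 13 of CHR

Let $R=1$, $n=m=2$, $w=(\frac23,\frac13)$, $f_1=\frac12(x+1)^2$ and $f_2=\frac12(x-2)^2$. Let the noises be $\pm f_i'(x)$ with independent fair signs. Then $x^\star=0$, $\mu=\gamma=M=1$, $\sigma=0$, and

$$\mathrm E|x^+|^2=(1-\eta)^2x^2+\frac{\eta^2}9(5x^2+4x+8).$$

The printed bound is $(1-\eta)x^2+\frac89\eta^2$. For any $\eta>0$, the linear term violates it at all sufficiently small $x>0$.

### D.4 Unequal weights in Theorem 18 of CHR

Let $m=1$ and $n=J+1$, where $J=5\cdot96^2$. One client has weight $\frac12$ and loss $\frac12(x-1)^2$. The others have weight $1/(2J)$ and loss $\frac12x^2$. Assumption 4 holds with $\rho=\frac14$.

Take $x=1$, $\eta_l=3$ and $\eta_g=1/96$, so that $\eta=1/16$. The first update is zero and the others equal $-\frac12$. Thus $\gamma=1/J$ and the printed hypotheses hold. Since $\mathrm Ex^+=1+\frac1{64}$ and $f'(1)>0$, convexity gives $\mathrm Ef(x^+)>f(1)$. The printed bound, however, is $f(1)-\frac\eta{16}(1-6\eta)<f(1)$.
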